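# Teaching with Electives: On the Complexity of Teaching a Class in Overlapping Sections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study machine teaching when each training item is delivered once, to an audience of the teacher's choice, and audiences may overlap. We ask how many items a class requires if no learner may attend more than $t$ of them. For conjugate Bayesian learners and unlimited $t$, we determine the answer to within four items. For ridge regression learners whose regularization weights span $L$ doublings and who must learn to $b$ bits of accuracy, the optimal partition into disjoint sections is known to cost $\Theta(2^bL)$ items. We prove that overlapping sections cost $(2+o(1))(L+b)/\log_2\tau$ as $\tau=\min\{t,L+b\}/b$ grows. The same law, with a factor $d$, holds for strongly convex regularizers in $d$ dimensions. Finally, exactly teaching $m$ learners whose weights form a geometric progression with algebraic ratio $r$ costs $(2+o(1))\,m\log M(r)/\log m$ items, where $M$ is the Mahler measure. This also gives the asymptotic answer to a question of Myerson and Moulton on representing powers as subset sums.

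---

Machine teaching looks for the smallest training set that leads a known learner to a target model [Goldman and Kearns, 1995]. Zhu, Liu and Lopes [2017] extended it to a class of different learners, and showed that splitting the class into sections can reduce the teacher's effort. In their accounting an item costs one unit of time however many students hear it. Nothing in this accounting forces the sections to be disjoint, and a university does not operate that way: it offers a catalog from which each student takes a different selection. How small can the catalog be, and how does its size depend on the workload allowed per student?

We introduce the *catalog teaching dimension* and analyze it for both case studies of [Zhu *et al.*, 2017]. Binary expansion already gives an exponential saving over the optimal partition. For Bayesian learners this is nearly the whole story. For ridge regression learners it is not: the teacher can use far fewer items than there are scales in the class, by having students attend items whose effects cancel. We find the exact leading constant of this gain.

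The closest teaching model is that of Lopes and Melo [2019], who combine common and individual demonstrations for inverse reinforcement learners, and remark that a demonstration could be addressed to any subset of learners. Yeo *et al.* [2019] trade teacher cost against student workload using disjoint groups of iterative learners. Ma *et al.* [2018] select a subset of a given random sample for a single learner.

Our problem also leads to subset sums. A sequence of positive subset sums of $n$ reals, each at least twice its predecessor, has maximum length about $\frac12 n\log_2 n$, by a bound of Goemans and an example of Goldmann [Radzik, 1998; Goemans *et al.*, 2017]. That result does not prescribe the values of the sums, as teaching must. Following a question of Myerson, Moulton [2001] and Develin [2001] studied the least size $R_r(m)$ of a set whose subset sums include $1,r,\dots,r^{m-1}$. Moulton [2019] announced $R_2(m)\ge(2-o(1))m/\log_2 m$, and Grozev [2026] proved $R_r(m)\ge(2-o(1))m\log r/\log m$ for all real $r>1$. The earlier upper bounds that we know of are linear in $m$. Theorem 5 determines $R_r(m)$ asymptotically for every real $r>1$.

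## 1 Limitation of Class Partitioning

We first recall the setting of [Zhu *et al.*, 2017]. A student $A$ maps a training set $D$ to a model, and *succeeds* if $\|A(D)-\theta^*\|_2^2\le\epsilon$, where $\theta^*$ is the target. The *class teaching dimension* of a set $\mathbb A$ of students is the least size of a training set on which they all succeed. The *partition teaching dimension* $TD_{\pi^*}$ is the minimum, over partitions of $\mathbb A$ into sections, of the sum of the sections' class teaching dimensions.

Logarithms are to base 2, and implied constants are absolute unless we say otherwise.

Our main example is the one-dimensional ridge regression student
$$A_\lambda(D)=\frac{\sum_i x_iy_i}{\lambda+\sum_i x_i^2},\qquad |x_i|\le1,\quad y_i\in\mathbb R,\quad\lambda>0 .$$
For the class $\lambda\in[\lambda^L,\lambda^U]$ and a target $\theta^*\ne0$, put
$$\delta=\frac{\sqrt\epsilon}{|\theta^*|},\qquad b=\log\frac1\delta,\qquad L=\log\frac{\lambda^U+1}{\lambda^L+1},\qquad B=L+b. \tag{1}$$
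We assume $b\ge2$ and $L\ge1$ for this class. Theorem 4 of [Zhu *et al.*, 2017] states that
$$TD_{\pi^*}=\left\lceil L\Big/\log\frac{1+\delta}{1-\delta}\right\rceil . \tag{2}$$
This is $\Theta(2^bL)$, and it is at least $2^b/3$. Each extra bit of accuracy doubles the cost, because an item prepared for one section is useless to every other.

## 2 Teaching from a Catalog

A *catalog* is a list of $n$ training items. The teacher assigns each student a set $S\subseteq\{1,\dots,n\}$, and the student trains on the items indexed by $S$.

**Definition 1 (Catalog Teaching Dimension)** *For a load $t\in\{1,2,\dots,\infty\}$, the catalog teaching dimension $CTD^t$ of a class is the least size of a catalog in which every student succeeds on some $S$ with $|S|\le t$.*

Overlap never hurts, and it helps at most exponentially.

**Proposition 1** *If $n=CTD^\infty$, then $n\le TD_{\pi^*}\le n2^{n-1}$.*

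**Proof:** Concatenating the lectures of all sections gives a catalog. Conversely, grouping students by their assigned sets gives a partition of cost at most $\sum_S|S|=n2^{n-1}$. ■

In each case study an item acts through a quantity $u_i$ that we call its *push*. We write $u(S)=\sum_{i\in S}u_i$, and $u(v)=\sum_iv_iu_i$ for $v\in\mathbb Z^n$.

### 2.1 Case Study 1: Conjugate Bayesian Learners

The target is the mean $\mu^*$ of a Gaussian with known variance $\sigma^2$. The students have priors $N(\mu_0,\sigma_0^2)$ with $\mu_0\in[\mu_0^L,\mu_0^U]$, and each reports its posterior mean $(\sum_{i\in S}x_i+\kappa\mu_0)/(|S|+\kappa)$, where $\kappa=\sigma^2/\sigma_0^2$. Let $u_i=x_i-\mu^*$ and $g=\kappa(\mu^*-\mu_0)$. The student succeeds exactly when
$$|u(S)-g|\le\sqrt\epsilon\,(\kappa+|S|). \tag{3}$$

**Theorem 1** *Let $K=\kappa(\mu_0^U-\mu_0^L)/(2\sqrt\epsilon)$, and let $n_0$ be the least nonnegative integer with $2^{n_0}(\kappa+n_0/2)\ge K$. Then $n_0\le CTD^\infty\le n_0+4$.*

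**Proof:** The values of $g$ fill an interval $[g^L,g^L+2\sqrt\epsilon K]$. By (3), the $2^n$ subsets of a catalog serve intervals of total length $2\sqrt\epsilon\,2^n(\kappa+n/2)$. This gives the lower bound.

For the upper bound let $N=n_0+1$, $\Delta=2\sqrt\epsilon(\kappa+N/4)$ and $c=\sum_{0\le2i<N}4^i$. Use the $N+3$ pushes
$$\Delta,\ 2\Delta,\ \dots,\ 2^N\Delta,\qquad g^L,\qquad g^L-c\Delta .$$
Since $2^N(\kappa+N/4)\ge K$, every $g$ is within $\Delta/2$ of a point $g^L+j\Delta$ with $0\le j\le2^N$. This point is a subset sum in two ways, through the binary expansions of $j$ and of $j+c$.

Adding or subtracting a power of two, while staying nonnegative, increases the number of runs of ones in a binary expansion by at most one. The number $c=(j+c)-j$ has $\lceil N/2\rceil$ runs. So $j$ and $j+c$ together have at least $N/2$ ones. One of the two subsets therefore has $|S|\ge N/4$, and it satisfies (3). ■

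For fixed $\kappa$ the catalog has $\log K-\log\log K+O(1)$ items, while the partition teaching dimension is $\Theta(K)$ [Zhu *et al.*, 2017, Theorem 3]. The second inequality of Proposition 1 is thus tight up to a constant factor.

### 2.2 Case Study 2: Ridge Regression Learners

Define the push $u_i=x_i(y_i-\theta^*x_i)/\theta^*$. Direct substitution shows that $A_\lambda$ succeeds on $S$ exactly when
$$|u(S)-\lambda|\le\delta\Big(\lambda+\sum_{i\in S}x_i^2\Big). \tag{4}$$
Our one-dimensional constructions take $x_i=1$, which allows any push. It then suffices to find a nonempty $S$ with $|u(S)-\lambda|\le\delta(\lambda+1)$.

**Proposition 2** *The class $[\lambda^L,\lambda^U]$ has $CTD^t\le2^{b/t}B+1$, using only positive pushes.*

**Proof:** Let $\eta=2^{-b/t}\le1$ and $\alpha=\delta(\lambda^L+1)$. Use the pushes $\alpha(1+\eta)^j\le\lambda^U+1$ for integers $j\ge0$. There are at most $1+B/\log(1+\eta)\le1+B/\eta$ of them.

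A student with $\lambda<\alpha$ takes the push $\alpha$. Any other student starts with residual $\lambda$ and repeatedly subtracts the largest push not exceeding the residual, stopping after $t$ steps or when the residual is below $\alpha$. Each new residual is less than $\eta$ times the push just taken. So no item is repeated, and the final residual is at most $\max\{\alpha,\delta\lambda\}\le\delta(\lambda+1)$. ■

Without cancellation, a constant number of items per scale is unavoidable.

**Proposition 3** *A catalog for $[\lambda^L,\lambda^U]$ whose pushes are all nonnegative has $\Omega(L)$ items.*

**Proof:** Let the catalog have $n$ items. Consider the students $\lambda_j=7^j(\lambda^L+n)\le\lambda^U$, $j\ge0$, and their sets $S_j$. By (4), $u(S_j)\in[\lambda_j/2,3\lambda_j/2]$, so $u(S_j)>\sum_{i<j}u(S_i)$. Each $S_j$ must then contain an item that is in no earlier $S_i$. Hence $7^n(\lambda^L+n)>\lambda^U$, which gives $L=O(n)$. ■

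## 3 Sharing Items across Scales

We now show how much cancellation can gain. The following definition isolates the problem, and is stated in $d$ dimensions for later use.

**Definition 2** *A list $u_1,\dots,u_n\in\mathbb R^d$ is a $(B,b,t)$-system if, for some $a\in\mathbb R^d$, every $z\in[0,2^B]^d$ has a set $S$ with $|S|\le t$ and*
$$\|u(S)-a-z\|_\infty\le1+2^{-b}\|z\|_\infty .$$
*It is strong if every nonzero $z\in[-2^B,2^B]^d$ has a nonempty $S$ with $|S|\le t$ and $\|u(S)-z\|_\infty\le\max\{1,2^{-b}\|z\|_\infty\}$.*

The construction rests on a device from coding theory. Parity checks that pairwise share at most one symbol give each symbol many disjoint recovery sets [Fazeli *et al.*, 2015, Lemma 7]. We use such checks over the reals, where a union of $c$ recovery sets yields $c$ times the symbol.

**Lemma 1** *Let $p$ be prime, let $1\le q\le p$ be an integer, and let $w_1,\dots,w_N$ be reals with $N\le p^2$. There is a list of $N+qp+1$ reals, called a block, whose subset sums include $cw_i$ for every $i$ and every integer $c$ with $|c|\le q$.*

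**Proof:** Place the weights $w_i$ at distinct points of the plane $\mathbb F_p^2$. The list contains each $-w_i$, the total weight on each of the $qp$ lines with slope in $\{0,\dots,q-1\}$, and one last entry that makes the list sum to zero.

For $0\le c\le q$, choose $c$ of these lines through the point of $w_i$. Take their entries, together with $-w_j$ for every other weight lying on one of them. Each such $w_j$ lies on exactly one chosen line, so the sum is $cw_i$. The complementary subset has sum $-cw_i$. ■

For the lower bound we extract many distinct sums from any approximating family. We will then bound their entropy coordinate by coordinate, as is done for coin weighing [Erdős and Rényi, 1963] and the adder channel [Chang and Weldon, 1979]. Moulton's [2019] bound is also derived from entropy.

**Lemma 2** *Let $u_1,\dots,u_n,a\in\mathbb R^d$, $W\subseteq\mathbb Z^n$ and $E,\eta>0$. Suppose every $z\in[0,Z]^d$ has a $v\in W$ with $\|u(v)-a-z\|_\infty\le E+\eta\|z\|_\infty$. Let $k,\ell$ be positive integers with $2^{\ell+2}\eta\le1$ and $4E\,2^{k\ell}\le Z$. Then there are $V_1,\dots,V_k\subseteq W$, each of size $2^{d(\ell-1)}$, such that the sums $v_1+\dots+v_k$ with $v_j\in V_j$ are all distinct.*

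**Proof:** Let $Q=2^{\ell-1}$ and $\Delta_j=8E\,2^{(j-1)\ell}$. For $j\le k$ the grid $\Delta_j\{0,\dots,Q-1\}^d$ lies in $[0,Z]^d$. Form $V_j$ by choosing one $v$ for each grid point. The error at each point is at most $E+\eta Q\Delta_j\le\Delta_j/4$. So vectors $v,v'$ chosen for different grid points satisfy
$$\frac{\Delta_j}2\le\|u(v)-u(v')\|_\infty\le\Big(Q-\frac12\Big)\Delta_j=\frac{\Delta_{j+1}-\Delta_j}2 .$$
Suppose two tuples last differ at index $j$. The earlier indices change the image of the sum under $u$ by at most $(\Delta_j-\Delta_1)/2$, which cannot cancel the change at index $j$. ■

**Theorem 2** *There are absolute constants $\tau_0$ and $C$ such that the following holds whenever $b\ge2$ and $\tau=\min\{t/d,B\}/b\ge\tau_0$. Every $(B,b,t)$-system in $\mathbb R^d$ has*
$$n\ge\frac{2dB}{\log\tau+C\log\log\tau},$$
*and there is a strong one with*
$$n\le\frac{2dB}{\log\tau-C\log\log\tau}.$$

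**Proof:** Write $\omega=\log\tau$, and note that $B\ge b\tau\ge2\tau$.

*Construction.* It suffices to treat one coordinate with load at most $t/d$, and to place a copy of the result on each axis. Choose a prime $p\in[\sqrt\tau/(4\omega),\sqrt\tau/\omega]$, and set
$$q=\lfloor p/\omega\rfloor,\qquad N=\Big\lfloor\frac{B+1}{\log q}\Big\rfloor+1,\qquad J=\Big\lceil\frac b{\log q}\Big\rceil+2 .$$
Then $\log q=\omega/2-O(\log\omega)$ and $J\le2b$.

Sort the weights $q^0,\dots,q^{N-1}$ by their exponent modulo $J$. Cut each residue class into as few groups of at most $p^2$ weights as possible, and replace each group by its block from Lemma 1. There are at most $N/p^2+J$ blocks, each of size at most $p^2(1+2/\omega)$. Since $Jp^2\le2B/\omega^2\le N/\omega$, the total size is at most
$$(N+Jp^2)\Big(1+\frac2\omega\Big)\le\frac B{\log q}\Big(1+O\Big(\frac1\omega\Big)\Big)=\frac{2B}{\omega-O(\log\omega)} .$$

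Given $0<|z|\le2^B$, let $q^i$ be the largest power of $q$ not exceeding $\max\{1,2^{-b}|z|\}$. Round $z$ away from zero to a multiple $\hat z$ of $q^i$. The rounding error is within the allowed amount, and $0<|\hat z|\le2^{B+1}<q^N$.

We also have $|z|<2^bq^{i+1}\le q^{i+J-1}$. So the nonzero base-$q$ digits of $|\hat z|$ lie in positions $i,\dots,i+J-1$. These positions belong to different blocks, and by Lemma 1 each block supplies its signed digit times its weight. Thus $\hat z$ is a sum of at most $2Jp^2\le4b\tau/\omega^2\le t/d$ entries.

*Lower bound.* We first amplify the accuracy. Any $z$ with $\|z\|_\infty\le2^B$ is the difference of its positive and negative parts. Subtracting the indicator vectors of their sets gives $v\in\{-1,0,1\}^n$ with
$$\|v\|_2^2\le\min\{2t,n\},\qquad\|u(v)-z\|_\infty\le2+2^{1-b}\|z\|_\infty .$$
The residual $z-u(v)$ again has norm at most $2^B$, so we can repeat. After $h=\lceil\omega\rceil$ rounds, the sum of the vectors obtained is some $v\in\mathbb Z^n$ with
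$$\|v\|_2^2\le h^2\min\{2t,n\},\qquad\|u(v)-z\|_\infty\le4+2^{-h(b-1)}\|z\|_\infty .$$
Apply Lemma 2 to the set of these vectors, with $\ell=\lfloor h(b-1)\rfloor-2$ and $k=\lfloor(B-4)/\ell\rfloor$. For large $\tau_0$ we have $\max\{b,h-2\}\le\ell\le hB/\tau$. Hence $1\le k\le B/b$ and $k(\ell-1)=B(1-O(1/\omega))$.

Draw $v_j$ independently and uniformly from $V_j$. The sum $v_1+\dots+v_k$ has entropy $dk(\ell-1)$. Put $\beta=dB/n$. By independence, the average variance of the $n$ coordinates of the sum is at most
$$kh^2\min\Big\{\frac{2t}n,1\Big\}\le h^2\min\Big\{\frac{2\beta t}{db},\frac Bb\Big\}\le h^2\tau(2\beta+1).$$
An integer random variable of variance $s$ has entropy at most $\frac12\log(2\pi e(s+\frac1{12}))$ [Cover and Thomas, 2006]. Subadditivity of entropy and concavity of the logarithm now give
$$\beta\,(1-O(1/\omega))\le\tfrac12\omega+\tfrac12\log(2\beta+1)+O(\log\omega).$$
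This forces $\beta=O(\omega)$. Substituting back gives $\beta\le\omega/2+O(\log\omega)$. ■

## 4 Optimal Catalogs

### 4.1 The Optimal Catalog in Case Study 2

We can now describe the trade-off between the teacher's time and the students' time.

**Theorem 3** *For the ridge regression class $[\lambda^L,\lambda^U]$ with parameters* (1)*, let $\tau=\min\{t,B\}/b$.*

1. *If $\tau\le1$, then $\Omega(\tau2^{1/\tau}B)\le CTD^t\le2^{1/\tau}B+1$.*
2. *If $\tau\ge1$, then $CTD^t=\Theta(B/\log(1+\tau))$.*
3. *As $\tau\to\infty$, uniformly in all parameters,*
$$CTD^t=\frac{2B}{\log\tau+O(\log\log\tau)}. \tag{5}$$

**Proof:** Take an optimal catalog, of size $n\ge1$. Put $t'=\min\{t,n\}$ and $\alpha=\delta t'(\lambda^L+1)$. By (4), the student $\lambda=\lambda^L+\alpha z$ has a set $S$ with
$$|u(S)-\lambda|\le\delta(\lambda+t')\le\alpha(1+\delta z).$$
Moreover $\lambda^U-\lambda^L\ge2^{L-1}(\lambda^L+1)=\alpha2^B/(2t')$. Therefore
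$$u_1/\alpha,\dots,u_n/\alpha\ \text{ is a }\ (B-\log(2t'),\,b,\,t)\text{-system}. \tag{6}$$

*Large $\tau$.* Proposition 2 gives $t'\le2B+1$, so $B-\log(2t')=B(1-O(1/\log\tau))$. Theorem 2 and (6) give the lower bound in (5). For the upper bound, multiply a strong $(B,b,t)$-system by $\delta(\lambda^L+1)$. Each student then has a nonempty set with error at most $\max\{\delta(\lambda^L+1),\delta\lambda\}\le\delta(\lambda+1)$. This proves part 3, and it proves part 2 for $\tau$ at least some constant $\tau_1>1$.

*Small $\tau$.* Suppose $\tau\le1/8$, so that $\tau=t/b$. By (6), Lemma 2 applies to the indicator vectors of sets of size at most $t$, with
$$E=1,\quad\eta=2^{-b},\quad Z=\frac{2^B}{2t},\quad\ell=\lfloor b-\log(8t)\rfloor,\quad k=\Big\lfloor\frac{B-\log(8t)}\ell\Big\rfloor .$$
Here $\ell\ge5$ and $k\ge B/(2b)$. The distinct sums are nonnegative integer vectors with coordinate sum at most $kt$. Hence
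$$\Big(\frac{2^b}{32t}\Big)^k\le2^{k(\ell-1)}\le\binom{n+kt}{kt}\le\Big(e\Big(1+\frac n{kt}\Big)\Big)^{kt}.$$
Since $(32t)^{1/t}\le32$ and $2^{1/\tau}\ge256$, we get
$$n\ge kt\Big(\frac{2^{1/\tau}}{32e}-1\Big)\ge\frac{\tau2^{1/\tau}B}{300}.$$

*Remaining cases.* Proposition 2 supplies all the remaining upper bounds. We still need $n=\Omega(B)$ for $1/8<\tau<\tau_1$. If $B\ge\tau_1b$, raise the load to $\lceil\tau_1b\rceil$. This cannot increase $n$, and the large-$\tau$ case applies. If $B<\tau_1b$, then Proposition 1 and (2) give $4^n\ge2^b/3$. Together with $n\ge1$ this yields $n\ge b/4=\Omega(B)$. ■

Theorem 3 places the turning point at a load of about one item per bit of accuracy. Below that load, the catalog grows exponentially in $b/t$. Above it, extra student time buys only a logarithmic factor, and loads beyond $B$ no longer change the leading term of (5). For fixed accuracy and unlimited load, the catalog has $(2+o(1))L/\log L$ items. By Proposition 3, such a catalog must contain items that push in the same direction as the regularizer.

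### 4.2 Strongly Convex Regularizers in Any Dimension

The same law holds for a much larger class. Fix $\theta^*\in\mathbb R^d$, $\gamma>0$ and $1\le\lambda^L\le\lambda^U$, and require $\|x_i\|_2\le1$. Consider all students
$$A_R(D)=\operatorname*{argmin}_\theta\ \tfrac12\|X\theta-Y\|_2^2+R(\theta),$$
where, for some $\lambda\in[\lambda^L,\lambda^U]$, the function $R$ is $\lambda$-strongly convex and has a subgradient $g$ at $\theta^*$ with $\|g\|_2\le\gamma\lambda$. This class includes the Gaussian priors $R(\theta)=\frac\lambda2\|\theta-\mu\|_2^2$ with $\|\mu-\theta^*\|_2\le\gamma$, so it combines the kinds of diversity in the two case studies.

**Theorem 4** *Let $b=\log(\gamma/\sqrt\epsilon)\ge2+\log d$, $B=\log(\lambda^U/\lambda^L)+b$ and $\tau=\min\{t/d,B\}/b$. As $\tau\to\infty$, uniformly in all parameters,*
$$CTD^t=\frac{2dB}{\log\tau+O(\log\log\tau)}.$$
*The lower bound already holds for the Gaussian priors.*

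**Proof:** Define the push $u_i=(y_i-x_i^\top\theta^*)x_i$, which can be any vector. Let $\xi=\frac12\log d\le b/2$.

The student's objective is $\lambda$-strongly convex and has the subgradient $g-u(S)$ at $\theta^*$. Its minimizer is therefore within $\|g-u(S)\|_2/\lambda$ of $\theta^*$. Multiply a strong $(B+\xi,b+\xi,t)$-system by $\lambda^L\sqrt{\epsilon/d}$. It approximates $g$ to within $\lambda\sqrt{\epsilon/d}$ in every coordinate, so every student succeeds. By Theorem 2, an optimal catalog in particular has $n\le dB$ for large $\tau$.

Conversely, given $g$ with $\|g\|_2\le\gamma\lambda^U$, take the Gaussian prior with $\lambda=\max\{\lambda^L,\|g\|_2/\gamma\}$ and $\mu=\theta^*-g/\lambda$. Its estimate $\hat\theta$ satisfies $(X^\top X+\lambda I)(\hat\theta-\theta^*)=u(S)-g$. Success therefore implies
$$\|u(S)-g\|_\infty\le\sqrt\epsilon\,(\lambda+n)\le2n\lambda^L\sqrt\epsilon+2^{-(b-\xi)}\|g\|_\infty .$$
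This covers every $g$ with $\|g\|_\infty\le\gamma\lambda^U/\sqrt d$. After division by $2n\lambda^L\sqrt\epsilon$, the pushes form a $(B-\xi-\log(2n),\,b-\xi,\,t)$-system.

In both directions, $b$ has changed by a factor of at most two and remains at least 2. The parameter $B$ has changed by $O(b+\log B)=O(B/\log\tau)$. So $\tau$ has changed by a bounded factor, and Theorem 2 gives both bounds. ■

### 4.3 Exactly Teaching a Geometric Class

Return to one dimension. Let the students be $\lambda=\lambda_0r^j$ for $0\le j<m$, the usual form of a regularization grid, and let $\epsilon=0$. Condition (4) becomes $u(S)=\lambda$. No lecture serves two students, so $TD_{\pi^*}=m$.

The catalog teaching dimension is the least length of a list whose subset sums include $1,r,\dots,r^{m-1}$. This equals $R_r(m)$, because a list can be turned into a set without losing subset sums. To do so, delete the zeros and insert the other entries one by one, doubling an entry for as long as it equals one already inserted.

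For algebraic $r$, let $P(x)=a\prod_i(x-\zeta_i)$ be its primitive minimal polynomial in $\mathbb Z[x]$. The *Mahler measure* of $r$ is $M(r)=|a|\prod_i\max\{1,|\zeta_i|\}$. We identify polynomials with their coefficient vectors, and use two classical facts.

- For a rational subspace $V\subseteq\mathbb R^m$, the lattices $V\cap\mathbb Z^m$ and $V^\perp\cap\mathbb Z^m$ have the same covolume [Schmidt, 1967].
- The Gram determinant of $P,xP,\dots,x^{k-1}P$ is $M(r)^{2k+o(k)}$. This is Szegő's limit theorem for the Toeplitz symbol $|P|^2$ [Grenander and Szegő, 1958].

**Lemma 3** *A rank-$k$ lattice of integer polynomials that vanish at $r$ has covolume at least $M(r)^k$.*

**Proof:** Take a basis in echelon form. By Gauss's lemma it is $Pf_1,\dots,Pf_k$, with $f_i\in\mathbb Z[x]$ of strictly increasing degrees. Obtain $\tilde P$ from $P$ by replacing each factor $x-\zeta$ having $|\zeta|>1$ with $\bar\zeta x-1$.

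Then $|\tilde P|=|P|$ on the unit circle. By Parseval's identity, the vectors $\tilde Pf_i$ have the same Gram matrix as the basis. They have increasing degrees, and their leading coefficients have modulus at least $M(r)$. So each is at distance at least $M(r)$ from the span of its predecessors. ■

**Theorem 5** *Fix a real $r>1$. If $r$ is transcendental, then $CTD^\infty=R_r(m)=m$. If $r$ is algebraic, then as $m\to\infty$,*
$$CTD^\infty=R_r(m)=(2+o(1))\,\frac{m\log M(r)}{\log m}.$$

**Proof:** *Lower bound.* Given a list of length $n$, let $H$ be the $n\times m$ zero-one matrix whose columns indicate the subsets with sums $1,r,\dots,r^{m-1}$. Every integer vector in the kernel of $H$ is a polynomial vanishing at $r$. For transcendental $r$ the kernel is trivial, so $n\ge m$. The reverse inequality $R_r(m)\le m$ is obvious.

For algebraic $r$, write $M=M(r)>1$ and let $n'\le n$ be the rank of $H$. Each row has norm at most $\sqrt m$. By Hadamard's inequality, the integer points of the row space have covolume at most $m^{n'/2}$. The integer kernel has the same covolume and has rank $m-n'$. Lemma 3 gives $M^{m-n'}\le m^{n'/2}$, and hence
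$$n\ge n'\ge\frac{2m\log M}{\log m+2\log M}.$$

*Upper bound.* Let $\nu=\deg P$ and $T=\lceil\log^2m\rceil$. Let $V\subseteq\mathbb R^T$ be the span of $x^jP$ for $0\le j<T-\nu$. By the two facts above, the rank-$\nu$ lattice $V^\perp\cap\mathbb Z^T$ has covolume at most $M^{T+o(T)}$. Minkowski's second theorem gives linearly independent vectors $c_1,\dots,c_\nu$ in this lattice with
$$\sum_i\log\|c_i\|_2\le(1+o(1))\,T\log M .$$
Since $(1,r,\dots,r^{T-1})\in V^\perp$, there are reals $w_i$ such that $r^j=\sum_ic_{ij}w_i$ for $0\le j<T$.

Put $N=\lceil m/T\rceil$, choose a prime $p\in[\sqrt N,4\sqrt N]$, and let $q=\lfloor p/\log m\rfloor$. Then $\log q=(\frac12+o(1))\log m$ and $qp=o(N)$. For each $i$ and each integer $s$ with $0\le s\le\log\|c_i\|_2/\log q$, take the block of Lemma 1 on the $N$ weights
$$r^{kT}w_iq^s,\qquad0\le k<N .$$
Expand each $|c_{ij}|$ in base $q$. This writes $r^{kT+j}$ as a sum of one term per block, each term being a weight of that block times an integer of absolute value less than $q$. Every required power is thus a subset sum of the combined list.

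The number of blocks is at most
$$\nu+(1+o(1))\frac{T\log M}{\log q}=(2+o(1))\frac{T\log M}{\log m},$$
and each has $(1+o(1))m/T$ entries. ■

In particular, $(2+o(1))m/\log m$ numbers are necessary and sufficient to represent the first $m$ powers of two, which matches Moulton's announced bound. Grozev's lower bound is asymptotically sharp precisely when $r$ is algebraic with $M(r)=r$, as it is for integers. A finer grid can be harder to teach: $r=1.01$ has $M(r)=101$, and asymptotically needs about $6.7$ times as many items as $r=2$.

### 4.4 An Example for Illustration

Zhu *et al.* [2017] illustrate their results with $\lambda\in[0.1,10]$, $\theta^*=1$ and $\epsilon=0.01$. The whole class needs 45 items, and the optimal partition needs 12. A catalog needs at most five: take $x=1$ with the labels $1.2,\ 1.4,\ 2,\ 3.4,\ 6$.

| Range of $\lambda$ | Labels attended | Range of $\lambda$ | Labels attended |
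|---|---|---|---|
| 0.1 to 0.3 | 1.2 | 2.5 to 3.5 | 1.2, 1.4, 3.4 |
| 0.3 to 0.5 | 1.4 | 3.5 to 4.85 | 1.2, 1.4, 2, 3.4 |
| 0.5 to 0.85 | 1.2, 1.4 | 4.85 to 6.55 | 1.2, 1.4, 6 |
| 0.85 to 1.2 | 2 | 6.55 to 8 | 3.4, 6 |
| 1.2 to 2.1 | 1.2, 1.4, 2 | 8 to 10 | all five |
| 2.1 to 2.5 | 3.4 | | |

The estimate $\sum_{i\in S}y_i/(\lambda+|S|)$ is monotone in $\lambda$, and it lies in $[0.9,1.1]$ at both ends of each range.

## 5 Discussions

Overlap brings two different savings. The first replaces $2^bL$ by $L+b$, and it is visible in small examples. The second divides the cost by a further $\frac12\log\tau$. It appears only for very wide classes, and it relies on large labels that cancel precisely. It would be interesting to know how much of it survives label noise.

Two gaps remain in Theorem 3. For loads below $b$, the upper and lower bounds differ by a factor of order $b/t$. For constant $\tau$, we have the order of magnitude but not the leading constant.

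Finally, as in [Zhu *et al.*, 2017], the teacher knows every student. In Theorem 4 this knowledge is needed only to assign the electives, since the catalog depends on the class only through $\gamma$, $\lambda^L$ and $\lambda^U$. A natural next step is to ask how many placement questions a teacher needs in order to assign electives to a student it does not know.
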